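# GENERIC STABILITY OF LOCAL PROPER EFFICIENT SOLUTIONS AND THE KAKEYA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vector optimisation problems with $p$ continuous objectives on a closed subset of $\mathbb R^n$, ordered by a closed convex pointed cone with nonempty interior. For $p\le 3$ we prove that, after almost every linear perturbation, all local efficient solutions are stable with a Hölder estimate and are limits of local Borwein proper efficient solutions. The same holds whenever the Kakeya conjecture is true in $\mathbb R^{p+1}$, and then stability holds with every order greater than $p+1$. No order less than $p+1$ is possible in general. We also prove that generic stability for all $p$ is equivalent to the upper Minkowski form of the Kakeya conjecture in all dimensions.

## 1. Introduction

When a problem with several objectives is not convex, numerical methods can usually be expected to find only local solutions. Such a solution is of little use if a descent method started beside it can drift away, or if a small error in the data leaves no solution nearby. One would also like to approximate it by solutions with bounded trade-offs, that is, by proper efficient solutions.

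Borwein [1] expressed proper efficiency by means of tangent cones in the objective space. Jiménez and Novo [8] localised this notion in the decision space. They showed that, for directionally differentiable problems, strict efficiency of order 1 in the sense of [7] implies local proper efficiency, and that the converse is false. Strict solutions have all the properties mentioned above, but other solutions may not. In fact, a problem can have local efficient solutions and no local proper efficient solution at all (Example 3.4). We ask whether this behaviour disappears when a generic linear map is added to the objective.

For one objective the answer is classical. The minimum over a compact set is a concave function of the perturbation, and the minimiser is unique wherever this function is differentiable. Much more is known for semialgebraic data [3]. For several objectives, stable optima were introduced by Smale [16], and generic smooth problems have been studied by transversality (see Wan [17], Lovison and Pecci [13] and, for linear perturbations of strongly convex problems, Hamada and Ichiki [5]). The closest result without smoothness is the theorem of Ewald, Larman and Rogers [4], by which the directions of the segments in the boundary of a convex body form a null set.

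In this paper we assume neither smoothness nor convexity. The question then turns out to be a form of the Kakeya problem on the dimension of Besicovitch sets.

Section 3 introduces stability of order $q$, a weakening of strict efficiency of order $q$, and relates it to proper efficiency. In Section 4 we suppose that Besicovitch sets in $\mathbb R^{p+1}$ have Hausdorff dimension at least $d>p$. We prove that, for almost every linear perturbation, all local efficient solutions are stable of every order $q>d/(d-p)$. The hypothesis is a published theorem for $p\le3$, and a proof with $d=p+1$ has been announced for all $p$ (Remark 2.1). Section 5 shows that the resulting threshold $p+1$ cannot be lowered. In Section 6 we prove that the Kakeya problem cannot be avoided. Generic stability of the proper solutions of $C^k$ problems on boxes, for one fixed $k$ and all $p$, implies that all Besicovitch sets have full upper Minkowski dimension.

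## 2. Preliminaries

All spaces carry the maximum norm, so the open ball $B(x,r)$ is a cube. We write $|E|$ for Lebesgue outer measure. The letter $C$ denotes a positive constant which may change from line to line.

Throughout, $S\subset\mathbb R^n$ is closed, $f:S\to\mathbb R^p$ is continuous, and $D\subset\mathbb R^p$ is a closed convex pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in D$. We fix $e\in\operatorname{int}D$ and a linear functional $\lambda$ which is positive on $D\setminus\{0\}$ and satisfies $\lambda(e)=1$. For a $p\times n$ matrix $A$ we put $f_A(x)=f(x)+Ax$ and consider the problem

$$\operatorname{Min}\{f_A(x):x\in S\}.$$

The tangent cone $T(Y,y_0)$ consists of the limits of sequences $t_i(y_i-y_0)$ with $t_i>0$, $y_i\in Y$ and $y_i\to y_0$. A point $x_0\in S$ is a *local efficient solution*, written $x_0\in\operatorname{LMin}(f,S)$, if it has a neighbourhood $U$ such that $x\in S\cap U$ and $f(x)\le f(x_0)$ imply $f(x)=f(x_0)$. It is a *local Borwein proper efficient solution*, written $x_0\in\operatorname{Bor}(f,S)$, if $U$ can be chosen so that also

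$$T(f(S\cap U),f(x_0))\cap(-D)=\{0\}.$$

This is type 2 in [8, Definition 4.1]. Under our assumptions it agrees with type 1 [8, Proposition 4.2].

A *Besicovitch set* in $\mathbb R^N$ is a compact set containing a segment of Euclidean length 1 in every direction. The *upper Minkowski dimension* of a bounded set is the infimum of those $s$ for which the set can be covered by $O(\delta^{-s})$ cubes of side $\delta$ as $\delta\to0$. It is at least the Hausdorff dimension. We consider the following statement.

**K$(N,d)$:** *every Besicovitch set in $\mathbb R^N$ has Hausdorff dimension at least $d$.*

The Kakeya conjecture in $\mathbb R^N$ is K$(N,N)$.

REMARK 2.1. (1) K$(2,2)$ is due to Davies [2], K$(3,5/2)$ to Wolff [22], K$(3,3)$ to Wang and Zahl [19], and K$(4,3.059)$ to Katz and Zahl [9].

(2) A proof of K$(4,4)$ is given in the preprint [14]. Kulkarni [12] reports that a further manuscript of OpenAI, through the local smoothing conjecture, settles the Kakeya conjecture in every dimension. We have not checked these two manuscripts, so we keep K$(p+1,d)$ as an explicit hypothesis.

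We shall use the following standard covering argument twice. Keleti and Máthé [11] use random translations for the same purpose.

LEMMA 2.2. *Let $E\subset[-R,R]^m$, $|E|>0$ and $0<\delta\le1/2$. There is a set $\Sigma\subset\mathbb R^m$ with at most $C|E|^{-1}\log(1/\delta)$ points such that every point of $[0,1]^m$ is within distance $\delta$ of $E+\Sigma$. Here $C$ depends only on $m$ and $R$.*

PROOF. Take a $\delta/2$-net of $[0,1]^m$ with at most $(2/\delta)^m$ points. If $z$ is uniformly distributed in $[-R-1,R+1]^m$, a given point of the net belongs to $\operatorname{cl}E+z$ with probability at least $\mu=|E|/(2R+2)^m$. Choose $\lfloor\mu^{-1}m\log(2/\delta)\rfloor+1$ such points $z$ independently. The probability that some point of the net is left uncovered is less than 1. ∎

## 3. Stable solutions

DEFINITION 3.1. Let $x_0\in S$ and $\eta\ge0$. A *trap of depth $\eta$* for $x_0$ is a bounded open set $V\subset\mathbb R^n$ containing $x_0$ such that no $x\in S\cap\partial V$ satisfies $f(x)\le f(x_0)+\eta e$.

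(1) A point $x_0\in\operatorname{LMin}(f,S)$ is *stable* if every ball $B(x_0,r)$ contains a trap of depth 0 for $x_0$.

(2) It is *stable of order $q$* if there is $\alpha>0$ such that, for all small $r>0$, the ball $B(x_0,r)$ contains a trap of depth $\alpha r^q$ for $x_0$.

By compactness, a trap of depth 0 also has some positive depth. Neither notion of stability depends on the choice of $e$. Strict local efficiency of order $q$ [8, Definition 4.7] is the case of (2) in which the traps are the balls themselves. Traps are a vector analogue of the neighbourhoods used by Robinson [15] to isolate sets of local minimisers.

Part (a) of the next result gives stability of the kind considered by Smale [16]. The proof of (b) uses Henig's dilating cones [6].

PROPOSITION 3.2. *Let $V$ be a trap of depth $\eta>0$ for $x_0$.*

(a) *There is $\delta>0$ such that every sequence $(x_i)_{i\ge1}$ in $S$ with $x_1\in V$, $\|x_{i+1}-x_i\|<\delta$ and $f(x_i)\le f(x_0)+\eta e$ for all $i$ remains in $V$.*

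(b) *If $g:S\to\mathbb R^p$ is continuous and $-(\eta/3)e\le g-f\le(\eta/3)e$ on $S\cap\operatorname{cl}V$, then $V\cap\operatorname{Bor}(g,S)\ne\emptyset$.*

PROOF. (a) The closed set $\{x\in S:f(x)\le f(x_0)+\eta e\}$ is at a positive distance $\delta$ from the compact set $\partial V$. Hence no segment $[x_i,x_{i+1}]$ meets $\partial V$.

(b) Choose $\tau>0$ such that $\tau|\lambda(g(x)-g(x_0))|\le\eta/3$ on $S\cap\operatorname{cl}V$. Let

$$D_\tau=\{y:y+\tau\lambda(y)e\in D\}.$$

This is a closed convex cone, $D\setminus\{0\}\subset\operatorname{int}D_\tau$, and $\lambda$ is positive on $D_\tau\setminus\{0\}$.

The set $Z=\{x\in S\cap\operatorname{cl}V:g(x_0)-g(x)\in D_\tau\}$ is compact and contains $x_0$. If $x\in Z$, then $g(x)\le g(x_0)+(\eta/3)e$, and so $f(x)\le f(x_0)+\eta e$. Therefore $Z\subset V$.

Let $\bar x$ minimise $\lambda\circ g$ on $Z$. If $x\in S\cap V$ and $g(\bar x)-g(x)\in D_\tau\setminus\{0\}$, then $x\in Z$ and $\lambda(g(x))<\lambda(g(\bar x))$, which is impossible. Thus $g(S\cap V)-g(\bar x)$ misses the open cone $-\operatorname{int}D_\tau$, and so does its tangent cone at 0. It follows that $\bar x\in\operatorname{Bor}(g,S)$. ∎

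Taking $g=f$, we see that every stable solution belongs to $\operatorname{cl}\operatorname{Bor}(f,S)$. If $x_0$ is stable of order $q$ and $\varepsilon>0$ is small, then every continuous $g$ with $\sup_S\|g-f\|\le\varepsilon$ satisfies

$$\operatorname{dist}(x_0,\operatorname{Bor}(g,S))\le C\varepsilon^{1/q}.\tag{3.1}$$

This follows from (b) by choosing $r$ so that $\alpha r^q$ is a suitable multiple of $\varepsilon$.

LEMMA 3.3. *Let $x_0\in S$, $r>0$, $\eta\ge0$ and*

$$Z=\{x\in S\cap\operatorname{cl}B(x_0,r):f(x)\le f(x_0)+\eta e\}.$$

*Then $B(x_0,r)$ contains no trap of depth $\eta$ for $x_0$ if and only if some connected subset of $Z$ contains $x_0$ and meets $\partial B(x_0,r)$.*

PROOF. Such a connected set meets the boundary of every open set $V$ with $x_0\in V\subset B(x_0,r)$, so no such $V$ is a trap of depth $\eta$.

Suppose that there is no such connected set. In a compact metric space, the component of a point is the intersection of the open and closed sets containing it. Hence there is a relatively open and closed set $Z_1\subset Z$ which contains $x_0$ and misses $\partial B(x_0,r)$. Let $\rho>0$ be less than the distance from $Z_1$ to $(Z\setminus Z_1)\cup\partial B(x_0,r)$. The open $\rho$-neighbourhood of $Z_1$ is the required trap. ∎

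EXAMPLE 3.4. Let $S=\mathbb R^2$, $D=\mathbb R^2_+$ and $f(x_1,x_2)=(x_1,-x_1^3\exp x_2)$. A point with $x_1\ne0$ can be improved by a small change in $x_2$. A point $(0,b)$ is efficient, because $f(x)\le0$ forces $x_1=0$. It is not proper, because $f(-t,b)/t\to(-1,0)$ as $t\to0^+$. Thus $\operatorname{LMin}(f,S)$ is a line, $\operatorname{Bor}(f,S)$ is empty, and no solution is stable.

## 4. Generic stability

In this section we write points of $\mathbb R^p$ as $(\xi,h)\in\mathbb R^{p-1}\times\mathbb R$. A linear change of coordinates preserves null sets of matrices, so we may assume that $e=(0,1)$. There is then $L>0$ such that

$$h>L\|\xi\|\quad\Longrightarrow\quad(\xi,h)\in\operatorname{int}D.\tag{4.1}$$

Let $Q\subset\mathbb R^n$ be a closed cube, $R\ge1$, $j\in\{1,\dots,n\}$, $J$ a compact interval and $\eta\ge0$. We denote by $\mathscr A(Q,R,j,J,\eta)$ the set of matrices $A$ with entries in $[-R,R]$ for which some $y\in f_A(S\cap Q)$ has the following properties:

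(i) for every $t\in J$ there is $x\in S\cap Q$ with $j$th coordinate $x_j=t$ and $f_A(x)\le y+\eta e$;

(ii) no $x\in S\cap Q$ satisfies $y-f_A(x)\in\operatorname{int}D$.

Since $S\cap Q$ is compact, both properties pass to limits of pairs $(A,y)$. Hence $\mathscr A(Q,R,j,J,\eta)$ is compact.

Our first lemma shows that one column of such a matrix gives the slope of a line, and that all these lines are compressed into a set of codimension one.

LEMMA 4.1. *Fix all columns except the $j$th. Let $E$ be the set of $\theta\in\mathbb R^p$ such that the matrix with $j$th column $-\theta$ belongs to $\mathscr A(Q,R,j,J,\eta)$, and let $y(\theta)$ be a corresponding point $y$. If $t\in J$, $0<\delta\le1$ and $\eta\le\delta$, then*

$$\{y(\theta)+t\theta:\theta\in E\}$$

*can be covered by $C\delta^{1-p}$ cubes of side $\delta$. The constant depends only on $f$, $D$, $Q$ and $R$.*

PROOF. Write $f_A(x)=g(x)-x_j\theta$, where $g$ does not depend on $\theta$. For $\theta,\theta'\in E$, put

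$$P=y(\theta)+t\theta=(\xi,h),\qquad P'=y(\theta')+t\theta'=(\xi',h').$$

By (i) for $\theta$, there is $x\in S\cap Q$ with $x_j=t$ and $g(x)\le P+\eta e$. By (ii) for $\theta'$, we have $P'-g(x)\notin\operatorname{int}D$. Hence $P'-P-\eta e\notin\operatorname{int}D$. From (4.1) and symmetry,

$$|h-h'|\le L\|\xi-\xi'\|+\eta.$$

The points $P$ lie in a bounded set determined by $f$, $Q$ and $R$. Cover its projection on $\mathbb R^{p-1}$ by $C\delta^{1-p}$ cubes of side $\delta$. Above each of them $h$ varies by at most $(L+1)\delta$, and the result follows. ∎

Next we put the Kakeya hypothesis in a discrete form. The passage between the two forms is of a standard kind.

LEMMA 4.2. *Assume* K$(p+1,d)$, *and let $0<s<d-1$ and $R\ge1$. The following holds for all sufficiently small $\delta>0$. If $E\subset[-R,R]^p$ and $y:E\to\mathbb R^p$ are such that each set $\{y(\theta)+t\theta:\theta\in E\}$, $t\in[0,1]$, can be covered by $N$ cubes of side $\delta$, then $|E|\le N\delta^s$.*

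PROOF. Suppose that there are examples with $|E|>N\delta^s$ for arbitrarily small $\delta$. We denote coordinatewise integer and fractional parts by $\lfloor\cdot\rfloor$ and $\langle\cdot\rangle$.

Replace $y(\theta)$ by $\langle y(\theta)\rangle$. The new sets lie in $[-R,R+1]^p$ and are covered by integer translates of the old cubes, so $CN$ cubes suffice. Take $\Sigma$ from Lemma 2.2. For $v\in[0,1)^p$ choose $\theta\in E$ and $z\in\Sigma$ with $\|v-\theta-z\|\le\delta$, and put $\gamma(v)=\delta\lfloor y(\theta)/\delta\rfloor$. Then $\gamma(v)+tv$ is within $2\delta$ of $y(\theta)+t\theta+tz$.

Thus, for arbitrarily small $\delta$, we have a map $\gamma:[0,1)^p\to[0,1)^p$ with finitely many values such that each set $\{\gamma(v)+tv:v\in[0,1)^p\}$, $t\in[0,1]$, is covered by $C\log(1/\delta)\delta^{-s}$ cubes of side $\delta$.

We choose such scales $\delta_i\le1/2$ and maps $\gamma_i$ inductively. Put $\varepsilon_1=1$, $\varepsilon_{i+1}=\varepsilon_i\delta_i$ and

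$$c(v)=\sum_{i\ge1}\varepsilon_i\gamma_i(\langle v/\varepsilon_i\rangle),\qquad v\in[0,1)^p.$$

Up to an error of at most $2\varepsilon_{j+1}$, the point $c(v)+tv$ equals

$$\Big[\sum_{i<j}\varepsilon_i\gamma_i(\langle v/\varepsilon_i\rangle)+t\varepsilon_j\lfloor v/\varepsilon_j\rfloor\Big]+\varepsilon_j\big(\gamma_j(\langle v/\varepsilon_j\rangle)+t\langle v/\varepsilon_j\rangle\big).$$

For each $t$, the expression in square brackets takes at most $N_j$ values, where $N_j$ depends only on the choices made before step $j$. Fix $s'\in(s,d-1)$ and choose $\delta_j$ so small that

$$CN_j\log(1/\delta_j)\delta_j^{-s}\le\delta_j^{-s'}.$$

Since $\varepsilon_{j+1}\le\delta_j$, the closure of $\{(c(v)+tv,t):v\in[0,1)^p,\ t\in[0,1]\}$ is then covered by $C\varepsilon_{j+1}^{-s'-1}$ cubes of side $\varepsilon_{j+1}$, for every $j$. Its Hausdorff dimension is therefore at most $s'+1<d$. Finitely many rotated copies of it form a Besicovitch set, which contradicts K$(p+1,d)$. ∎

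THEOREM 4.3. *Assume* K$(p+1,d)$ *for some $d>p$. Then, for almost every $p\times n$ matrix $A$, every point of $\operatorname{LMin}(f_A,S)$ is stable of every order $q>d/(d-p)$. In particular,*

$$\operatorname{LMin}(f_A,S)\subset\operatorname{cl}\operatorname{Bor}(f_A,S),$$

*and* (3.1) *holds for $f_A$ at each local efficient solution.*

PROOF. It suffices to treat one $q>d/(d-p)$, since we may then use a decreasing sequence of orders. Choose $s\in(0,d-1)$ such that

$$\kappa=q(s+1-p)-(s+1)>0.$$

Fix a closed cube $Q$ with rational vertices and an integer $R\ge1$. Let $r=2^{-i}$, with $i$ large, and $\eta=r^q$.

Let $J=[a,a+r/2]$, and let $E$ and $y(\theta)$ be as in Lemma 4.1. By that lemma, for each $t\in[0,1]$ the points

$$\frac2r\big(y(\theta)+a\theta\big)+t\theta,\qquad\theta\in E,$$

are covered by $C\eta^{1-p}$ cubes of side $2\eta/r$. This side tends to 0 as $i\to\infty$, because $q>1$. Lemma 4.2 and Fubini's theorem give

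$$|\mathscr A(Q,R,j,J,\eta)|\le C\eta^{1-p}(\eta/r)^s.$$

Let $\mathscr A_i(Q,R)$ be the union of these sets over all $j$ and all dyadic intervals $J$ of length $r/2$. At most $C/r$ of them are nonempty, so

$$|\mathscr A_i(Q,R)|\le Cr^{-1}\eta^{1-p}(\eta/r)^s=C2^{-i\kappa}.$$

By the Borel–Cantelli lemma, almost every $A$ belongs to only finitely many $\mathscr A_i(Q,R)$, for each of the countably many pairs $(Q,R)$.

Take such an $A$ and let $x_0\in\operatorname{LMin}(f_A,S)$. Choose $R$ bounding the entries of $A$. Choose $Q$ such that $x_0\in\operatorname{int}Q$ and $x_0$ is efficient on $S\cap Q$. Let $r=2^{-i}$ be so small that $\operatorname{cl}B(x_0,r)\subset Q$.

If $B(x_0,r)$ contains no trap of depth $r^q$, Lemma 3.3 gives a connected subset of $S\cap Q$ which joins $x_0$ to $\partial B(x_0,r)$ and on which $f_A\le f_A(x_0)+r^qe$. One of its coordinate projections contains an interval of length $r$, and hence a dyadic interval $J$ of length $r/2$. Properties (i) and (ii) then hold with $y=f_A(x_0)$, so $A\in\mathscr A_i(Q,R)$.

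This happens for only finitely many $i$. Therefore $x_0$ is stable of order $q$, with $\alpha=2^{-q}$. The last assertions follow from Proposition 3.2. ∎

The next corollary follows from this theorem and Remark 2.1 (1).

COROLLARY 4.4. *For almost every $A$, all points of $\operatorname{LMin}(f_A,S)$ are limits of local Borwein proper efficient solutions and are stable of order $q$ in each of the following cases:*

(a) *$p\le2$ and $q>p+1$;*

(b) *$p=3$ and $q\ge52$;*

(c) *the Kakeya conjecture holds in $\mathbb R^{p+1}$ and $q>p+1$.*

## 5. Sharpness of the order

We now reverse the idea of Lemma 4.1. Lines which touch a graph from below will produce proper solutions of perturbed problems.

LEMMA 5.1. *Let $p\ge2$, $S=[-\rho,\rho]^{p-1}\times[0,1]$ and $\theta_0\in\mathbb R^p$, and let $u:S\to\mathbb R$ be of class $C^k$, $k\ge1$. There are a $C^k$ map $f:S\to\mathbb R^p$ and vectors $\theta_A$, defined for small $A$ and tending to $\theta_0$ as $A\to0$, with the following property.*

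*Suppose that a line $(\xi(t),h(t))=c+t\theta_A$ satisfies*

$$x(t):=(\xi(t),t)\in S,\qquad\Delta(t):=u(x(t))-h(t)\ge0\qquad(0\le t\le1),$$

*and that $\Delta(t_0)=0$ for some $t_0\in[0,1]$. Then $x(t_0)\in\operatorname{Bor}(f_A,S)$ and*

$$f_A(x(t))=f_A(x(t_0))+\Delta(t)e.\tag{5.1}$$

PROOF. Let $L$ be a Lipschitz constant of $u$, and let $\Gamma=\{(\xi,h):h>L\|\xi\|\}$. Put $G(\xi,h)=H\xi+he$, where $H:\mathbb R^{p-1}\to\ker\lambda$ is a linear isomorphism. The set $\{y\in D:\lambda(y)=1\}$ is compact. Multiplying $H$ by a large number, we may therefore assume that $D\setminus\{0\}\subset G\Gamma$. Define

$$f(\xi,t)=G\big((\xi,u(\xi,t))-t\theta_0\big).$$

Write $A(\xi,t)=A'\xi+ta$ and put $G_A(\xi,h)=G(\xi,h)+A'\xi$. For small $A$, the map $G_A$ is invertible and $D\setminus\{0\}\subset G_A\Gamma$. With $\theta_A=G_A^{-1}(G\theta_0-a)$ we have

$$f_A(\xi,t)=G_A\big((\xi,u(\xi,t))-t\theta_A\big).$$

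Since $G_A(0,1)=e$, it follows that $f_A(x(t))=G_Ac+\Delta(t)e$. This proves (5.1).

For any $(\xi,t)\in S$,

$$G_A^{-1}\big(f_A(\xi,t)-f_A(x(t_0))\big)=\big(\xi-\xi(t),\,u(\xi,t)-h(t)\big).$$

The last coordinate is at least $u(\xi,t)-u(\xi(t),t)\ge-L\|\xi-\xi(t)\|$. Hence $f_A(S)-f_A(x(t_0))$ misses the open cone $-G_A\Gamma$, and so does its tangent cone at 0. Thus $x(t_0)\in\operatorname{Bor}(f_A,S)$. ∎

THEOREM 5.2. *Let $p\ge2$ and $0<q<p+1$. There are a box $S\subset\mathbb R^p$ and a $C^p$ map $f:S\to\mathbb R^p$ such that, for every sufficiently small $A$, some point of $\operatorname{Bor}(f_A,S)$ is not stable of order $q$.*

PROOF. Choose $\beta\in(0,1)$ with $q<p+\beta$. We first find a continuous function $\varphi$ on $[0,1]$ and a set $X\subset[0,1]$ with $\varphi(X)=[0,1]$ such that, for $t_0\in X$ and $t\in[0,1]$,

$$0\le\Delta(t):=\int_{t_0}^t\frac{(t-s)^{p-1}}{(p-1)!}\big(\varphi(s)-\varphi(t_0)\big)\,ds\le C|t-t_0|^{p+\beta}.\tag{5.2}$$

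*Case* (i). If $p$ is odd, take $X=[0,1]$ and $\varphi(t)=t$. Then $\Delta(t)=(t-t_0)^{p+1}/(p+1)!$.

*Case* (ii). If $p$ is even, let $X$ be the symmetric Cantor set with ratio $2^{-1/\beta}$. Its Cantor function $\chi$ is $\beta$-Hölder and maps $X$ onto $[0,1]$. Put $\varphi=\chi+M\operatorname{dist}(\cdot,X)^\beta$, with $M>0$. This function is $\beta$-Hölder, which gives the upper bound.

Let $I$ be the interval with endpoints $t_0$ and $t$. As $p$ is even,

$$(p-1)!\,\Delta(t)=\int_I|t-s|^{p-1}\big(\chi(s)-\chi(t_0)+M\operatorname{dist}(s,X)^\beta\big)\,ds.$$

Every subinterval of $[0,1]$ contains an interval of proportional length which misses $X$. Applying this to the half of $I$ adjacent to $t_0$, we find that the integral is at least $(c'M-C')|t-t_0|^{p+\beta}$, where $c',C'>0$ depend only on $p$ and $\beta$. So (5.2) holds for large $M$.

In both cases take $\psi$ with $\psi^{(p)}=\varphi$, and define

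$$u(\xi,t)=\psi(t)+\sum_{i=1}^{p-1}\xi_it^i.$$

Write slopes as $\theta=(v_1,\dots,v_{p-1},w)$. Let $\theta_0$ have $v_{p-1}=-1/(2\,p!)$ and all other coordinates zero. For $\theta$ in a small neighbourhood of $\theta_0$, there is $t_0\in X$ with $\varphi(t_0)=-p!\,v_{p-1}$. The function $\psi(t)+\sum_iv_it^{i+1}-wt$ then has the same $p$th derivative as $\Delta$. Hence there are numbers $c_0,\dots,c_{p-1}$, bounded uniformly in $\theta$, such that

$$\psi(t)+\sum_{i=1}^{p-1}(c_i+tv_i)t^i-(c_0+tw)=\Delta(t).$$

In other words, the line $\xi_i(t)=c_i+tv_i$, $h(t)=c_0+tw$ satisfies $u(\xi(t),t)-h(t)=\Delta(t)$.

Choose $\rho$ so that $\|\xi(t)\|\le\rho$ on $[0,1]$ for all these lines, and apply Lemma 5.1. For small $A$, the line with $\theta=\theta_A$ gives a point $x(t_0)\in\operatorname{Bor}(f_A,S)$. For small $r$, the segment $x(t)$ joins $x(t_0)$ to $\partial B(x(t_0),r)$ within the range $|t-t_0|\le r$. By (5.1), (5.2) and Lemma 3.3, this ball contains no trap of depth $Cr^{p+\beta}$. Since $q<p+\beta$, the point is not stable of order $q$. ∎

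For $p=1$, the function $f(x)=x^2e$ on $\mathbb R$ shows that no order less than 2 is possible.

## 6. Necessity of a Kakeya hypothesis

A *thin family* consists of a bounded set $E\subset\mathbb R^\nu$ with $|E|>0$, a bounded map $y:E\to\mathbb R^\nu$ and a nondegenerate compact interval $J$, such that

$$K=\{(y(\theta)+t\theta,t):\theta\in E,\ t\in J\}$$

has upper Minkowski dimension less than $\nu+1$.

The deficit in dimension may be very small, and $K$ need have no regularity. Nevertheless, we shall use it to build a $C^k$ hypersurface containing segments in an open set of directions.

The first step enlarges the deficit by Cartesian powers, a familiar device (compare Keleti [10]). Shifts in $t$ make the estimate valid for every slice. When $1/\rho$ is an integer, we put $\Lambda^m_\rho=\rho\mathbb Z^m\cap[0,1)^m$.

LEMMA 6.1. *Suppose that a thin family exists. Then there are positive integers $C_0$ and $R$ with the following property. Let $M$ be a positive integer and $m=C_0M$. For all sufficiently small $\rho$ with $1/\rho\in\mathbb N$, there is $\gamma:\Lambda_\rho^m\to[-R,R]^m$ such that, for every $t\in[0,1]$, the set*

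$$\{\gamma(v)+tv:v\in\Lambda_\rho^m\}$$

*can be covered by $\rho^{M-m}$ cubes of side $3\rho$.*

PROOF. After an affine change of $t$ we may assume that $J=[0,2]$. Choose an integer $b$ so large that, with $\varepsilon=2/b$, the set $K$ is covered by $O(\rho^{3\varepsilon-\nu-1})$ cubes of side $\rho$.

Take $\Sigma$ from Lemma 2.2 with $\delta=\rho$. For $v\in\Lambda_\rho^\nu$ choose $\theta\in E$ and $z\in\Sigma$ with $\|v-\theta-z\|\le\rho$, and put $\gamma_0(v)=y(\theta)$. For $t\in[0,2]$, the point $\gamma_0(v)+tv$ is within $2\rho$ of $y(\theta)+t\theta+tz$.

Let $N(t)$ be the least number of cubes of side $\rho$ covering $\{\gamma_0(v)+tv:v\in\Lambda_\rho^\nu\}$. For small $\rho$,

$$\sum_{t\in\rho\mathbb Z\cap[0,2]}N(t)\le C\log(1/\rho)\rho^{3\varepsilon-\nu-1}\le\rho^{2\varepsilon-\nu-1}.$$

Call $t\in\rho\mathbb Z\cap[0,2]$ exceptional if $N(t)>\rho^{\varepsilon-\nu}$. There are at most $\rho^{\varepsilon-1}$ exceptional values.

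Choose $s_1,\dots,s_b\in\Lambda^1_\rho$ independently and uniformly. For fixed $t\in\rho\mathbb Z\cap[0,1]$, the probability that all the $t+s_i$ are exceptional is at most $\rho^{b\varepsilon}=\rho^2$. Since $(1+1/\rho)\rho^2<1$, we can fix the $s_i$ so that this happens for no such $t$. Define

$$\gamma_1(v^1,\dots,v^b)=\big(\gamma_0(v^i)+s_iv^i\big)_{i=1}^b.$$

For $t\in\rho\mathbb Z\cap[0,1]$, the set $\{\gamma_1(v)+tv:v\in\Lambda_\rho^{b\nu}\}$ is a product of $b$ sets. Each has at most $\rho^{-\nu}$ points, and one is covered by $\rho^{\varepsilon-\nu}$ cubes. So the product is covered by $\rho^{\varepsilon-b\nu}$ cubes of side $\rho$.

Let $\gamma$ be the product of $bM$ copies of $\gamma_1$, and let $C_0=b^2\nu$. At each of these values of $t$ we need at most $\rho^{2M-m}\le\rho^{M-m}$ cubes. Enlarging their sides to $3\rho$ deals with the remaining $t\in[0,1]$. Any integer $R\ge1+\sup\|y\|$ bounds $\gamma$. ∎

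In the next proof we construct a function with a continuum of critical level sets, each containing segments in an open set of directions. The last step follows the idea of Whitney's counterexample [21] on critical values.

THEOREM 6.2. *Suppose that a thin family exists, and let $k\ge1$ be an integer. Then there are an integer $m$, a $C^k$ function $u:\mathbb R^m\times\mathbb R\to\mathbb R$ and a bounded set $Y\subset\mathbb R^m$ such that, for every $v\in[0,1)^m$ and $w\in[0,1]$, some $c\in Y$ satisfies*

$$u(c+tv,t)=tw\qquad(0\le t\le1).$$

PROOF. Take $C_0$ and $R$ from Lemma 6.1, and put

$$a=C_0+2,\qquad\ell=a(k+1),\qquad M=a(\ell+2)+1,$$

$$m=C_0M,\qquad I=m+\ell+1,\qquad H=4R+10.$$

Let $1/\delta_0$ be a large integer. For $j\ge1$ put $\delta_j=\delta_{j-1}^a$ and $Q_j=\delta_j^{-\ell}$.

A *word* of length $j$ is a sequence $\omega=(\omega_1,\dots,\omega_j)$ with $\omega_i\in\{0,\dots,Q_i-1\}$. Deleting its last letter gives a word $\omega^-$. Every $v\in\Lambda^m_{\delta_j}$ has a unique decomposition

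$$v=v^-+\delta_{j-1}v^+,\qquad v^-\in\Lambda^m_{\delta_{j-1}},\quad v^+\in\Lambda^m_\rho,\quad\rho=\delta_j/\delta_{j-1}.$$

*Step 1.* We construct points $c(\omega,v)\in\mathbb R^m$ for words $\omega$ of length $j$ and $v\in\Lambda^m_{\delta_j}$. For $j=0$ they are zero. For $j\ge1$ they will satisfy

$$\|c(\omega,v)-c(\omega^-,v^-)\|\le(R+1)\delta_{j-1}.\tag{6.1}$$

Moreover, whenever $\omega$ and $\omega'$ differ exactly in their last letter, they will satisfy

$$\|c(\omega,v)+tv-c(\omega',v')-tv'\|\ge H\delta_j\tag{6.2}$$

for all $v,v'\in\Lambda^m_{\delta_j}$ and $t\in\delta_j\mathbb Z\cap[0,1]$.

Fix a word $\sigma$ of length $j-1$, and take $\gamma$ from Lemma 6.1 at scale $\rho=\delta_{j-1}^{a-1}$. For each letter $l\in\{0,\dots,Q_j-1\}$ and each $i\in\{1,\dots,I\}$, choose $z_{l,i}\in[0,1]^m$ independently and uniformly. The $i$th *candidate* for the pair $(l,v)$ is the line

$$t\mapsto c(\sigma,v^-)+tv^-+\delta_{j-1}\big(z_{l,i}+\gamma(v^+)+tv^+\big),$$

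which has slope $v$. Call it *rejected* if, at some $t\in\delta_j\mathbb Z\cap[0,1]$, it is within $H\delta_j$ of a candidate with a different letter.

Fix $(l,v)$ and condition on all $z_{l',i'}$ with $l'\ne l$. At a given $t$, the candidates with other letters are covered by

$$Q_j\,I\,\delta_{j-1}^{-m}\rho^{M-m}$$

cubes of side $3\delta_j$. The position of a candidate for $(l,v)$ is uniformly distributed in a cube of side $\delta_{j-1}$. There are at most $2/\delta_j$ values of $t$ to consider. Hence the conditional probability that this candidate is rejected is at most

$$2\delta_j^{-1}Q_jI\delta_{j-1}^{-m}\rho^{M-m}\big((2H+3)\rho\big)^m=C\delta_{j-1}^{-a-a\ell-m+(a-1)M}=C\delta_{j-1}^{a+1}.$$

Here we used $(a-1)M-m=M$. The constant $C=2I(2H+3)^m$ does not depend on $j$ or $\delta_0$. If $\delta_0\le1/C$, the probability is at most $\delta_j$.

The $I$ candidates for $(l,v)$ are conditionally independent, so all of them are rejected with probability at most $\delta_j^I$. There are $\delta_j^{-\ell-m}$ pairs $(l,v)$, and $\delta_j^{I-\ell-m}=\delta_j<1$. We can therefore fix the $z_{l,i}$ so that every pair has a candidate which is not rejected. Let $c((\sigma,l),v)$ be its value at $t=0$. Then (6.1) and (6.2) hold.

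*Step 2.* Let $\omega$ be an infinite word and $v\in[0,1)^m$. Write $\omega|j$ for the first $j$ letters of $\omega$, and put $v_j=\delta_j\lfloor v/\delta_j\rfloor$. By (6.1), the points $c(\omega|j,v_j)$ converge to a point $c(\omega,v)$. These limits form a bounded set $Y$, and

$$\|c(\omega,v)+tv-c(\omega|j,v_j)-tv_j\|\le(2R+3)\delta_j\qquad(0\le t\le1).\tag{6.3}$$

Put

$$K_\omega=\{(c(\omega,v)+tv,t):v\in[0,1)^m,\ t\in[0,1]\}.$$

We claim that, if $\omega$ and $\omega'$ first differ in position $j$, then

$$\operatorname{dist}(K_\omega,K_{\omega'})\ge\delta_j.\tag{6.4}$$

It suffices to consider two points whose last coordinates satisfy $|t-t'|<\delta_j$. Take $s\in\delta_j\mathbb Z\cap[0,1]$ with $|s-t|\le\delta_j$. By (6.2) and (6.3), at time $s$ the two lines are at least $(H-4R-6)\delta_j=4\delta_j$ apart. Moving along them to times $t$ and $t'$ changes this distance by at most $3\delta_j$. This proves (6.4).

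*Step 3.* The sets $K_\omega$ are disjoint, so we can define $W$ on their union by

$$W=\sum_{j\ge1}\frac{\omega_j}{Q_1\cdots Q_j}\quad\text{on }K_\omega.$$

Every number in $[0,1]$ has an expansion of this form. Let $P\in K_\omega$ and $P'\in K_{\omega'}$, where the words first differ in position $j$. By (6.4),

$$|W(P)-W(P')|\le\frac1{Q_1\cdots Q_{j-1}}\le\delta_0^{-\ell}\delta_{j-1}^{\ell}=\delta_0^{-\ell}\delta_j^{k+1}\le\delta_0^{-\ell}\|P-P'\|^{k+1}.$$

Thus $W$ extends, with the same estimate, to the compact closure of the union. If we prescribe all derivatives of orders $1,\dots,k$ to be zero there, the estimate gives the compatibility conditions of Whitney's extension theorem [20]. Hence $W$ extends to a $C^k$ function on $\mathbb R^{m+1}$. The function $u(\xi,t)=tW(\xi,t)$ has the required property. ∎

THEOREM 6.3. *For each integer $k\ge1$, the following statements are equivalent.*

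(a) *For every $N\ge2$, all Besicovitch sets in $\mathbb R^N$ have upper Minkowski dimension $N$.*

(b) *For all $n$, $p$, $D$, $S$ and $f$ as in Section 2, and for almost every $A$, all points of $\operatorname{LMin}(f_A,S)$ are stable.*

(c) *For every $p$, every box $S\subset\mathbb R^p$ and every $C^k$ map $f:S\to\mathbb R^p$, with $D=\mathbb R^p_+$, there are arbitrarily small $A$ for which all points of $\operatorname{Bor}(f_A,S)$ are stable.*

(d) *For every $N\ge2$, no compact subset of a $C^k$ hypersurface in $\mathbb R^N$ contains a unit segment in every direction of a nonempty open set of directions.*

PROOF. We show that each statement fails if and only if a thin family exists.

Suppose that a thin family exists, and take $u$ from Theorem 6.2. The graph of $u$ over a large box contradicts (d). Now apply Lemma 5.1 with $p=m+1$, $\theta_0=(1/2,\dots,1/2)$ and $\rho$ large. For every small $A$ we have $\theta_A\in(0,1)^p$, so there is a line of slope $\theta_A$ with $\Delta\equiv0$. It gives a segment of points of $\operatorname{Bor}(f_A,S)$ on which $f_A$ is constant. By Lemma 3.3, none of these points is stable. Hence (c) fails.

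If (d) fails, finitely many rotated copies of the compact set form a Besicovitch set of upper Minkowski dimension at most $N-1$, so (a) fails.

If (a) fails, take a Besicovitch set in $\mathbb R^N$ of upper Minkowski dimension less than $N$. For every $\theta\in\mathbb R^{N-1}$ it contains a segment $\{(y(\theta)+t\theta,t):t\in J\}$, where $J$ is a nondegenerate interval with rational endpoints. By countable subadditivity, one interval $J$ serves for a bounded set of slopes of positive outer measure. This is a thin family.

If (c) fails, then clearly (b) fails.

Finally, suppose that (b) fails. We apply Lemma 3.3 with $\eta=0$, as in the proof of Theorem 4.3. Every $A$ for which $f_A$ has an unstable local efficient solution belongs to one of the countably many compact sets $\mathscr A(Q,R,j,J,0)$, with $Q$ rational, $R$ an integer and $J$ dyadic. One of these sets has positive measure. By Fubini's theorem, it has a section $E$ as in Lemma 4.1 with $|E|>0$. Applying that lemma to a $\delta$-net of values $t\in J$, we cover

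$$\{(y(\theta)+t\theta,t):\theta\in E,\ t\in J\}\subset\mathbb R^{p+1}$$

by $C\delta^{-p}$ cubes of side $\delta$. So we again have a thin family. ∎

REMARK 6.4. A finite union of compact subsets of $C^1$ hypersurfaces in $\mathbb R^N$ has Assouad dimension at most $N-1$, and Assouad dimension is at least upper Minkowski dimension. Hence (a) is also equivalent to the formally weaker statement that Besicovitch sets have full Assouad dimension in every $\mathbb R^N$. For $N=3$ that statement was proved in [18], before the full conjecture.

## 7. Conclusions

Theorem 4.3 gives a justification of the local notion of proper efficiency in [8] which needs only continuity of the objective and closedness of the feasible set. Under its Kakeya hypothesis, and outside a null set of linear perturbations, all local efficient solutions capture descent methods with short steps and can be approximated by proper solutions. They also remain close to proper solutions under small continuous errors in the objective.

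The hypothesis is established for up to three objectives. For four or more we rely on the Kakeya bound, which we do not prove. If the announced solution mentioned in Remark 2.1 is correct, the theorem holds for all $p$ with every order $q>p+1$, and this threshold is sharp by Theorem 5.2. Theorem 6.3 shows that any proof of generic stability for all $p$ would also prove the upper Minkowski form of the conjecture.

We have not decided the endpoint $q=p+1$ for $p\ge2$. Nor do we know whether the density conclusion of Theorem 4.3 alone can be obtained for all $p$ without a Kakeya bound.

## References

[1] J. M. Borwein, "Proper efficient points for maximizations with respect to cones", *SIAM J. Control Optim.* **15** (1977) 57–63.

[2] R. O. Davies, "Some remarks on the Kakeya problem", *Proc. Cambridge Philos. Soc.* **69** (1971) 417–421.

[3] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization", *SIAM J. Optim.* **26** (2016) 513–534.

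[4] G. Ewald, D. G. Larman and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space", *Mathematika* **17** (1970) 1–20.

[5] N. Hamada and S. Ichiki, "Simpliciality of strongly convex problems", arXiv:1912.09328.

[6] M. I. Henig, "Proper efficiency with respect to cones", *J. Optim. Theory Appl.* **36** (1982) 387–407.

[7] B. Jiménez, "Strict efficiency in vector optimization", *J. Math. Anal. Appl.* **265** (2002) 264–284.

[8] B. Jiménez and V. Novo, "A notion of local proper efficiency in the Borwein sense in vector optimisation", *ANZIAM J.* **45** (2003) 75–89.

[9] N. H. Katz and J. Zahl, "A Kakeya maximal function estimate in four dimensions using planebrushes", *Rev. Mat. Iberoam.* **37** (2021) 317–359.

[10] T. Keleti, "Are lines much bigger than line segments?", arXiv:1409.5992.

[11] T. Keleti and A. Máthé, "Equivalences between different forms of the Kakeya conjecture and duality of Hausdorff and packing dimensions for additive complements", arXiv:2203.15731.

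[12] N. Kulkarni, "A Kakeya estimate for sticky sets using a planebrush", arXiv:2611.41538.

[13] A. Lovison and F. Pecci, "Hierarchical stratification of Pareto sets", arXiv:1407.1755.

[14] OpenAI, "Every four-dimensional Kakeya set has full Hausdorff dimension", preprint, 2026, github.com/openai/math.

[15] S. M. Robinson, "Local epi-continuity and local optimization", *Math. Programming* **37** (1987) 208–222.

[16] S. Smale, "Global analysis and economics I: Pareto optimum and a generalization of Morse theory", in *Dynamical systems* (ed. M. M. Peixoto), (Academic Press, New York, 1973) 531–544.

[17] Y.-H. Wan, "On the algebraic criteria for local Pareto optima I", *Topology* **16** (1977) 113–117.

[18] H. Wang and J. Zahl, "The Assouad dimension of Kakeya sets in $\mathbb R^3$", arXiv:2401.12337.

[19] H. Wang and J. Zahl, "Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions", arXiv:2502.17655.

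[20] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets", *Trans. Amer. Math. Soc.* **36** (1934) 63–89.

[21] H. Whitney, "A function not constant on a connected set of critical points", *Duke Math. J.* **1** (1935) 514–517.

[22] T. Wolff, "An improved bound for Kakeya type maximal functions", *Rev. Mat. Iberoam.* **11** (1995) 651–674.
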